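# Optimal Transport under Support Restrictions: Minimax Rates and Impossibility

Claude

*Autonomous unpublished manuscript*

We study estimation of the sharp upper bound on $\mathbb E[b(X,Y)]$ from separate samples of $X$ and $Y$, when $(X,Y)$ is known to lie in a convex body. The estimator of Voronin (2025a) is uniformly valid and pointwise consistent here, but a rate for its conservative error was obtained only for product supports. We show that this restriction is necessary when $X$ and $Y$ have dimension at least two and total dimension at least five. For every convex body that is not a product, the bound on some cross moment then admits no uniformly consistent estimator, and no pointwise rate among uniformly valid estimators.

For scalar $X$ and $Y$ we find the minimax rate up to constants, assuming a nondegenerate body, a strictly supermodular Lipschitz cost, and marginal densities bounded by a large enough constant. The rate is $\int dx/(1+\sqrt n\,D(x))$, where $D$ measures how far a path of horizontal and vertical chords is from closing into a rectangle. For smooth bodies it can be $n^{-1/2}$, $n^{-1/2}\log n$, $n^{-1/(2m)}$ for any integer $m\ge2$, or slower than any given sequence.

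## 1. Introduction

Economic models often place a joint restriction on variables that are never observed together. A treatment may be assumed to harm nobody (Manski, 1997), or its effect may be assumed bounded. If the marginal laws of $X$ and $Y$ are identified and the model requires $(X,Y)\in\mathcal T$, the sharp upper bound on $\mathbb E[b(X,Y)]$ is the value of a transport problem confined to $\mathcal T$. This is among the simplest instances of the generalized optimal transport (GOT) problem of Voronin (2025a).

Theorem 3.3 of that paper gives an estimator whose downward error is uniformly of nearly parametric order. Its upward error contains a bias $\Delta(\theta;\gamma)$ that vanishes at an unspecified rate. Corollary 1 there supplies a uniform polynomial rate when $\mathcal T$ is a product, and Remark 4.3 leaves the general case open. We ask how much of that corollary survives, for any estimator, when the product is replaced by a convex body.

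In higher dimensions, none of it does. Suppose $X$ and $Y$ have dimensions $d_1,d_2\ge2$ with $d_1+d_2\ge5$. Then the bounds on all cross moments $\mathbb E[X_iY_j]$ can be estimated uniformly consistently if and only if $\mathcal T$ is a product. If it is not, uniformly valid estimators also converge arbitrarily slowly at individual distributions. The same failure occurs for every strictly convex body with $d_1+d_2\ge3$. The obstruction is a rectangle $\{x^1,x^2\}\times\{y^1,y^2\}$ inscribed in $\partial\mathcal T$.

In the plane such a rectangle need not exist. Start on the upper left part of the boundary at abscissa $x$, follow a horizontal, a vertical and a horizontal chord, and let $h(x)$ be the abscissa reached. Inscribed rectangles correspond to fixed points of $h$. Put $D(x)=|h(x)-x|$ where $h$ is defined, and $D(x)=1$ elsewhere. Under a nondegeneracy condition on $\mathcal T$, for strictly supermodular Lipschitz costs and marginal densities bounded by a large constant, the minimax rate is

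$$\int_{-1}^1\frac{dx}{1+\sqrt n\,D(x)}.$$

It is attained by an upper confidence bound that is valid in finite samples for all distributions. Without the density bound, the rate is $n^{-1/2}$ if $h$ has no fixed point, and uniform consistency is impossible otherwise. For example, the bound on $\mathbb E[XY]$ is uniformly $\sqrt n$-estimable on every tilted ellipse, but is not uniformly estimable on the disc.

Smoothness does not restore a rate. For any sequence $\rho_n\to0$ we construct a smooth planar body of positive curvature, and a fixed law with $C^\infty$ marginal densities, at which uniformly valid estimators of the bound on $\mathbb E[XY]$ overshoot by at least $\rho_n$. Hence the unspecified term in Voronin's theorem cannot be replaced by any rate, whatever the kernel, sieve or estimator.

Rates for unrestricted transport are due, among others, to Manole and Niles-Weed (2024). Work on restricted transport has concentrated on identification and on the structure of optimizers (Jimenez and Santambrogio, 2012; Kim, 2014; Côté and Wang, 2026). The closest is Nutz and Wang (2022), on the scalar restriction $X\le Y$. Their formula for the extremal coupling, which builds on Arnold et al. (2020), already implies the $\sqrt n$ rate in that model for smooth submodular costs. Weak discontinuity of the value is known there, in martingale transport (Brückerhoff and Juillet, 2022) and in conditional transport (Lin et al., 2025). As Remark 3.2 shows, weak discontinuity does not decide estimability. Voronin (2025b) proves an impossibility result for finite linear programs with estimated coefficients. The December 2026 revision of Voronin (2025a) observes that some GOT models admit no uniformly consistent estimator, and shows that its estimator is uniformly consistent on a total-variation compact class whenever any estimator is. Our results say which supports are responsible, and determine rates.

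We borrow several tools. Optimizing over a Kolmogorov band to obtain one-sided bounds goes back to Donoho (1988), and validity through weak duality is used by Ji et al. (2023). Our potentials adapt the chain construction of Rockafellar and Rüschendorf. Triangular supports are a standard source of counterexamples for infinite costs; see Beiglböck et al. (2009) for both. The map $h$ comes from John's (1941) study of the Dirichlet problem for the wave equation, and is a return map of what is now called the chess billiard.

Section 2 describes the model and its geometry. Section 3 gives the impossibility theorem and the minimax rate, and Section 4 treats the conservative bias at smooth distributions. Proofs are in the appendices.

## 2. Setup and identification

Let $T=(X,Y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $d=d_1+d_2$. The known set $\mathcal T\subseteq[-1,1]^d$ is a convex body, that is, a compact convex set with nonempty interior. The cost $b$ is known and continuous on $[-1,1]^d$. Write $\mathcal P$ for the Borel probability measures on $\mathcal T$, and $\mathcal P_M$ for those whose two marginals have Lebesgue densities at most $M$. The sharp upper bound is

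$$\beta(P)=\max\{\mathbb E_Q[b]:\ Q\in\mathcal P,\ Q_X=P_X,\ Q_Y=P_Y\}.$$

The data are two independent i.i.d. samples of size $n$, from $P_X$ and $P_Y$. Their law is denoted $\Pr_P$. Positive constants $c,C$ may depend on $\mathcal T$ and $b$.

**Definition.** An estimator $\hat\beta_n$ is *valid at tolerance* $v_n$ if $\sup_{P\in\mathcal P}\Pr_P[\hat\beta_n<\beta(P)-v_n]\to0$. A sequence $r_n$ is the *minimax rate* on $\mathcal Q\subseteq\mathcal P$ if both of the following hold.

1. For each $\alpha>0$, some estimator and some $C$ satisfy $\sup_{P\in\mathcal Q}\Pr_P[|\hat\beta_n-\beta(P)|>Cr_n]\le\alpha$ for all $n$.
2. For some $c$ and all large $n$, every estimator satisfies $\sup_{P\in\mathcal Q}\Pr_P[|\hat\beta_n-\beta(P)|\ge cr_n]\ge1/4$.

Voronin's estimator with radius $\gamma_n$ is valid at every tolerance with $v_n\sqrt n/\gamma_n\to\infty$.

### 2.1. Inscribed rectangles

**Definition.** A *proper rectangle* consists of points $x^1\ne x^2$ and $y^1\ne y^2$ such that all four $(x^i,y^j)$ lie in $\partial\mathcal T$ and, for some $\bar x,\bar y$, all the points $(\bar x,y^j)$ and $(x^i,\bar y)$ lie in $\operatorname{int}\mathcal T$. Its *cross-difference* is

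$$\square b=b(x^1,y^1)+b(x^2,y^2)-b(x^1,y^2)-b(x^2,y^1).$$

Every proper rectangle has $\square b\neq0$ for at least one of the costs $b(x,y)=x_iy_j$.

**Lemma 2.1.** *The body $\mathcal T$ has a proper rectangle in each of the following cases:*

*(i) $d_1,d_2\ge2$, $d\ge5$, and $\mathcal T$ is not the product of its two projections;*

*(ii) $d\ge3$ and $\mathcal T$ is strictly convex.*

### 2.2. The return map

Let $d_1=d_2=1$, and write $\mathcal T=\{(x,y):x_-\le x\le x_+,\ l(x)\le y\le u(x)\}$. Here $l$ is convex, $u$ is concave, and both are continuous. Let $J_{NW}$ and $J_{NE}$ be the maximal open intervals on which $u$ strictly increases and strictly decreases. Let $J_{SW}$ and $J_{SE}$ be those on which $l$ strictly decreases and strictly increases. Any of them may be empty.

Let $\mathcal D$ be the set of $x\in J_{NW}$ for which there are $x'\in J_{NE}\cap J_{SE}$ and $x''\in J_{SW}$ with

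$$u(x')=u(x),\qquad l(x'')=l(x').$$

Put $\mathsf E(x)=x'$ and $h(x)=x''$. The set $\mathcal D$ is an open interval, possibly empty, and $h$ is increasing. By convexity, $u$, $\mathsf E$, $l\circ h$ and $h$ are bi-Lipschitz on compact subintervals of $\mathcal D$. Proper rectangles are exactly the sets $\{x,\mathsf E(x)\}\times\{l(x),u(x)\}$ with $h(x)=x$.

Set $D(x)=|h(x)-x|$ on $\mathcal D$ and $D(x)=1$ on the rest of $[-1,1]$, and define

$$\omega(\epsilon)=\int_{-1}^1\frac{\epsilon}{\epsilon+D(x)}\,dx .$$

Since $D\le2$, we have $\omega(\epsilon)\ge2\epsilon/3$ for $\epsilon\le1$.

**Assumption 1.** *We have $d_1=d_2=1$, and: (i) every point of $\mathcal T$ lies on a horizontal or vertical segment of positive length contained in $\mathcal T$; (ii) if $\mathcal D\ne\emptyset$, then $|h(x)-x|$ has a positive limit at both ends of $\mathcal D$.*

Part (i) holds whenever $\partial\mathcal T$ is $C^1$. Part (ii) excludes rectangles that close only in a degenerate limit.

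### 2.3. Examples

**Example 2.1 (Monotone or bounded effects).** Let $\mathcal T=\{(x,y)\in[-1,1]^2:a\le y-x\le a'\}$ with $-2\le a<a'\le2$. Monotone treatment response is the case $a=0$, $a'=2$. Since $u$ is nondecreasing, $\mathcal D=\emptyset$. Assumption 1 holds, and $\omega(\epsilon)\asymp\epsilon$.

**Example 2.2 (Two monotone outcomes).** Let $d_1=d_2=2$ and $\mathcal T=\{(x,y)\in[-1,1]^4:x\le y\text{ coordinatewise}\}$. The points $x^1=(0,-\frac34)$, $x^2=(0,-\frac14)$, $y^1=(0,\frac14)$, $y^2=(0,\frac34)$ form a proper rectangle, with $\bar y=-\bar x=(\frac12,\frac12)$. Its cross-difference is nonzero for $b=x_2y_2$.

**Example 2.3 (Ellipses).** Let $\mathcal T=\{x^2+y^2+2xy\sin\tau\le\cos^2\tau\}$ with $|\tau|<\pi/2$. For $\tau=0$ this is the disc, which has proper rectangles. For $\tau\ne0$, Appendix C.2 shows that $D$ is bounded away from zero. Then Assumption 1 holds and $\omega(\epsilon)\asymp\epsilon$.

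## 3. Estimation

### 3.1. Necessity of product support

**Theorem 3.1.** *Suppose $\mathcal T$ has a proper rectangle with $\square b\ne0$.*

*(i) No estimator of $\beta$ is uniformly consistent on $\mathcal P$.*

*(ii) For all positive sequences $\rho_n,v_n\to0$ there is a fixed $P\in\mathcal P$ such that every estimator valid at tolerance $v_n$ satisfies*

$$\Pr\nolimits_P[\hat\beta_n\ge\beta(P)+\rho_n]\to1.$$

On a product support with a Lipschitz cost, the error of the plug-in estimator is at most a constant times the sum of the $W_1$ errors of the empirical marginals. These vanish uniformly in expectation (Dudley, 1969). Combining this with Lemma 2.1 gives a characterization.

**Corollary 1.** *Let $d_1,d_2\ge2$ and $d\ge5$. For a convex body $\mathcal T$ the following are equivalent:*

*(i) $\mathcal T$ is the product of its two projections;*

*(ii) for every Lipschitz $b$, some estimator is uniformly consistent on $\mathcal P$;*

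*(iii) for every $b=x_iy_j$, some estimator is uniformly consistent on $\mathcal P$.*

**Remark 3.1.** When $\min(d_1,d_2)=1<\max(d_1,d_2)$ or $d_1=d_2=2$, Theorem 3.1 still covers all strictly convex bodies and Example 2.2. We do not classify the remaining bodies in those dimensions.

### 3.2. Duality and uniform validity

In the plane, we bound the size of nearly optimal dual potentials. Let $V(f)$ denote the pointwise total variation of a function on an interval.

**Proposition 3.1.** *Let Assumption 1 hold and let $b$ be Lipschitz. For every $P\in\mathcal P$ and $\delta\in(0,1]$ there are functions $f,g$ with $f(x)+g(y)\ge b(x,y)$ on $\mathcal T$ and*

$$V(f)+V(g)\le C\,\frac{\omega(\delta)}{\delta},\qquad \mathbb E_P[f(X)+g(Y)]\le\beta(P)+C\,P_X[D\le\delta].$$

*The constant $C$ depends only on $\mathcal T$ and $b$.*

The size of the potentials is governed by what can be gained from rerouting one unit of mass along a chain of matched pairs. A large gain requires many turns around the four arcs of $\partial\mathcal T$. Every few turns the chain must advance by at least $D$, and this limits their number.

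Let $\hat F_X,\hat F_Y$ be the empirical distribution functions. For $z\ge1$ define

$$\hat\beta_{n,z}=\sup\Big\{\mathbb E_Q[b]:\ Q\in\mathcal P,\ \ \|F_{Q_X}-\hat F_X\|_\infty\vee\|F_{Q_Y}-\hat F_Y\|_\infty\le z/\sqrt n\Big\},$$

with the value $\max_{\mathcal T}b$ if no such $Q$ exists. As a supremum of a Borel function over sections of a Borel set, it is universally measurable.

**Theorem 3.2.** *Let Assumption 1 hold and let $b$ be Lipschitz. For all $P\in\mathcal P$, $n\ge1$ and $z\ge1$, with probability at least $1-4e^{-2z^2}$,*

$$0\le\hat\beta_{n,z}-\beta(P)\le C\big(z\,\omega(n^{-1/2})+P_X[D\le n^{-1/2}]\big).$$

*For $P\in\mathcal P_M$ the right side is at most $C(z+2M)\,\omega(n^{-1/2})$.*

### 3.3. The minimax rate

A cost is strictly supermodular if $b(x',y')+b(x,y)>b(x,y')+b(x',y)$ whenever $x<x'$ and $y<y'$. The leading case is $b=xy$.

**Theorem 3.3.** *Let Assumption 1 hold, and let $b$ be Lipschitz and strictly supermodular.*

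*(i) There is $M_0$ such that, for every $M\ge M_0$, the minimax rate on $\mathcal P_M$ is*

$$\omega(n^{-1/2})=\int_{-1}^1\frac{dx}{1+\sqrt n\,D(x)}.$$

*(ii) If $h$ has no fixed point, the minimax rate on $\mathcal P$ is $n^{-1/2}$. Otherwise no estimator is uniformly consistent on $\mathcal P$.*

If $\partial\mathcal T$ is also a real-analytic curve, then $h(x)-x$ has finitely many zeros, each of finite order. Evaluating the integral gives the following list.

| Zeros of $h(x)-x$ | Minimax rate on $\mathcal P_M$ |
|---|---|
| none | $n^{-1/2}$ |
| at least one, all simple | $n^{-1/2}\log n$ |
| largest order $m\ge2$ | $n^{-1/(2m)}$ |

**Remark 3.2.** Theorem 3.2 gives the uniform rate $n^{-1/2}$ in Example 2.1 for every Lipschitz cost. An estimator that is continuous in the sample points need not even be uniformly consistent there. This includes the kernel estimator of Voronin (2025a) with deterministic tuning.

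To see this, take the restriction $x\le y$, the cost $b=-xy$, and $P^t$ uniform on $\{(-1,-t),(0,1)\}$. Then $\beta(P^t)=-t/2$ for $t\in(0,1]$, while $\beta(P^0)=1/2$. Discontinuities of this kind were noted by Nutz and Wang (2022). For each fixed $n$, the law of a continuous estimator under $P^t$ converges to its law under $P^0$ as $t\downarrow0$, so it cannot be accurate at both.

## 4. Characterization of the conservative bias

The least favorable laws in Theorem 3.3 have rough densities and change with $n$. When the graph of $h$ touches the diagonal from above, the same rate appears at a single law with smooth marginals, inside a regular one-parameter model.

**Theorem 4.1.** *Let the conditions of Theorem 3.3 hold, and let $\partial\mathcal T$ be $C^\infty$. Suppose $h(x)\ge x$ on $\mathcal D$, with equality on a nonempty Lebesgue-null set. Then there are laws $P^\epsilon\in\mathcal P$, $0\le\epsilon\le\epsilon_0$, with the following properties.*

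*(i) $P^\epsilon_Y$ has a $C^\infty$ density that does not depend on $\epsilon$, and $P^\epsilon_X$ has density $p\,(1+\epsilon\varsigma)$ for fixed $p,\varsigma\in C_c^\infty(\mathbb R)$.*

*(ii) $\beta(P^\epsilon)-\beta(P^0)\asymp\omega(\epsilon)$ for $0<\epsilon\le\epsilon_0$.*

*(iii) Every estimator valid at tolerance $v_n$ satisfies*

$$\Pr\nolimits_{P^0}\big[\hat\beta_n\ge\beta(P^0)+c\,\omega(n^{-1/2})-v_n\big]\to1 .$$

The support restriction binds at $P^0$: its joint law lies on $\partial\mathcal T$, although its observable marginals are smooth.

**Remark 4.1.** Voronin (2025a) encodes the marginals by moments $\mathbb E_P[a(T)]$, where $a(x,y)=a_1(x)+a_2(y)$ is bounded in a Hilbert space. The bias is

$$\Delta(\theta;\gamma)=\inf_{\|\xi\|\le\gamma}\Big\{\langle\mathbb E_Pa,\xi\rangle+\big(\max_{\mathcal T}(b-\langle a,\xi\rangle)\big)^+\Big\}-\beta(P).$$

For any $Q\in\mathcal P$, the expression in braces is at least $\mathbb E_Qb-\gamma\|\mathbb E_Qa-\mathbb E_Pa\|$. Take $P=P^0$, and take $Q$ optimal for the marginals of $P^\epsilon$. For every choice of bounded kernels this gives

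$$\Delta(\theta;\gamma)\ge\sup_{0<\epsilon\le\epsilon_0}\{c\,\omega(\epsilon)-C\gamma\epsilon\},$$

where $C$ depends on the kernels.

### 4.1. Special case: perturbed discs

Let $q\in C^\infty[-1,1]$ vanish at $0$ and nowhere else. For small $\tau>0$ the curve

$$\vartheta\mapsto\big(\cos\vartheta,\ \sin(\vartheta-\tau q(\cos2\vartheta))\big)$$

is $C^2$-close to the unit circle. It therefore bounds a convex body $\mathcal T_q$ with smooth boundary of positive curvature.

**Lemma 4.1.** *For small $\tau$, the body $\mathcal T_q$ satisfies Assumption 1 and $h$ has exactly one fixed point. If $q\ge0$, then $h(x)\ge x$ on $\mathcal D$. Moreover, for $\epsilon\le1$,*

$$\omega(\epsilon)\asymp\int_{-1}^1\frac{\epsilon}{\epsilon+|q(z)|}\,dz .$$

The choices $q(z)=z^m$ realize the second and third rows of the table. For even $m$, Remark 4.1 gives $\Delta(\theta;\gamma)\ge c\gamma^{-1/(m-1)}$ for large $\gamma$. Functions that are flat at zero give the following.

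**Corollary 2.** *Let $b=xy$, and let $\rho_n,v_n\to0$ be positive. There are a planar convex body with $C^\infty$ boundary of positive curvature, and a fixed $P\in\mathcal P$ with $C^\infty$ marginal densities, such that every estimator valid at tolerance $v_n$ satisfies $\Pr_P[\hat\beta_n\ge\beta(P)+\rho_n]\to1$.*

# Appendices

## A. Identification

### A.1. Proof of Lemma 2.1

**(i)** By symmetry assume $d_1\ge3$. Let $\mathcal T_X,\mathcal T_Y$ be the projections. The connected set $\operatorname{int}\mathcal T_X\times\operatorname{int}\mathcal T_Y$ contains $\operatorname{int}\mathcal T$. It is not contained in $\mathcal T$, since taking closures would then make $\mathcal T$ a product. It therefore contains a point $(x_0,y_0)\in\partial\mathcal T$.

A projection maps the interior of a convex body onto the interior of its image. So there are $\bar x,\bar y$ with $(\bar x,y_0),(x_0,\bar y)\in\operatorname{int}\mathcal T$. Put $e=x_0-\bar x$ and $e'=y_0-\bar y$.

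Let $F$ be the gauge of $\mathcal T$ about an interior point, minus one. For $(x,y)$ near $(x_0,y_0)$, the convex function $t\mapsto F(x+te,y)$ is negative at $-1$ and positive at $1$. It has a unique zero $\sigma(x,y)\in(-1,1)$, which is continuous in $(x,y)$ and vanishes at $(x_0,y_0)$. Define $\sigma'(x,y)$ in the same way from $t\mapsto F(x,y+te')$.

Take a small circle about the origin in $e^\perp$, and a small nonzero $w\perp e'$. For $z$ on the circle put $x(z)=x_0+z+\sigma(x_0+z,y_0)e$. A continuous real function on a circle is not injective, so $\sigma'(x(z),y_0+w)$ takes a common value $t$ at two distinct points $z_1,z_2$. Set

$$x^i=x(z_i),\qquad y^1=y_0,\qquad y^2=y_0+w+te'.$$

Then $x^1\ne x^2$, $y^1\ne y^2$, and $F$ vanishes at all four pairs. These pairs are as close to $(x_0,y_0)$ as we wish, so $\bar x,\bar y$ make the rectangle proper.

**(ii)** By symmetry assume $d_2\ge2$. Intersecting $\mathcal T$ with the product of a line and a plane through an interior point reduces the claim to $d_1=1$, $d_2=2$.

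Let $A(x)$ be the area of the section at $x$. The function $\sqrt A$ is concave by Brunn's theorem and upper semicontinuous, hence continuous. By strict convexity it vanishes at both ends of its domain. So there are $x^1\ne x^2$, arbitrarily near an interior maximizer, with $A(x^1)=A(x^2)$. If they are near enough, some $\bar y$ has both $(x^i,\bar y)\in\operatorname{int}\mathcal T$.

The radial functions $r_1,r_2$ of the two sections about $\bar y$ are continuous on the circle and satisfy $\int r_1^2=\int r_2^2$. They therefore agree in at least two directions, which gives two common boundary points $y^1\ne y^2$. By strict convexity we may take $\bar x=(x^1+x^2)/2$. ∎

## B. Estimation

We repeatedly use the fact that real random variables $U\le U'$ with the same law are almost surely equal.

### B.1. Proof of Theorem 3.1

Relabel the rectangle so that $\square b>0$. In this proof subscripts index sequences, not coordinates.

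**Step 1: a triangular configuration.** Let $(i,j)=(1,2)$ for odd $k$ and $(i,j)=(2,1)$ for even $k$. Set

$$x_k=x^i-\alpha_k(\bar x-x^i),\qquad y_k=y^j+\alpha'_k(\bar y-y^j),\qquad 0<\alpha_k,\alpha_k'<1/k .$$

An open segment joining a point of $\mathcal T$ to an interior point lies in the interior. Hence $(x^1,y_k)$ and $(x^2,y_k)$ are interior points, while $(x_k,y^1)$ and $(x_k,y^2)$ lie outside $\mathcal T$. Both conditions are open. Choosing $\alpha_1',\alpha_1,\alpha_2',\alpha_2,\dots$ successively small enough gives

$$(x_k,y_m)\in\mathcal T\iff m\le k. \tag{1}$$

In particular the $x_k$ are distinct, and so are the $y_k$. Put $g_k=b(x_{k+1},y_k)-b(x_k,y_k)$. Then $g_k+g_{k+1}\to\square b$.

**Step 2: the law $P$.** Take a sequence $1=a_1>a_2>\cdots\to0$ with $a_n\ge4(\rho_n+v_n)/\square b$ for large $n$. For each $j$, split the mass $a_j-a_{j+1}$ into an even number of equal pieces, each at most $j^{-2}$ and no larger than the earlier pieces. List all pieces as $p_1\ge p_2\ge\cdots$. Let $N_n$ be the index of the first piece of group $n$. It is odd, $p_{N_n}\le n^{-2}$, and $\sum_{k\ge N_n}p_k=a_n$.

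Let $P=\sum_kp_k\delta_{(x_k,y_k)}$. Under any law in $\mathcal P$ with these marginals, (1) makes the index of $Y$ at most the index of $X$. The two indices have the same law, so they coincide. Thus $\beta(P)=\mathbb E_Pb$.

**Step 3: nearby laws.** Obtain $Q^n\in\mathcal P$ by moving the atom at $(x_k,y_k)$ to $(x_{k+1},y_k)$ for every $k\ge N_n$. The $Y$-marginal is unchanged. In the $X$-marginal only $x_{N_n}$ loses mass, so the total variation distance is $p_{N_n}\le n^{-2}$. The laws of the data therefore differ by at most $1/n$.

Pairing consecutive equal masses, we get for large $n$

$$\beta(Q^n)-\beta(P)\ge\sum_{k\ge N_n}p_kg_k\ge\tfrac14a_n\,\square b\ge\rho_n+v_n .$$

Validity at $Q^n$ gives $\Pr_{Q^n}[\hat\beta_n\ge\beta(P)+\rho_n]\to1$, and (ii) follows.

A uniformly consistent estimator satisfies $\sup_P\Pr_P[|\hat\beta_n-\beta(P)|>v_n]\to0$ for some positive $v_n\to0$. This contradicts (ii) with $\rho_n=2v_n$, which proves (i). ∎

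### B.2. Proof of Proposition 3.1

Rescale $b$ so that $|b|\le1$ and $b$ is $1$-Lipschitz. A *chain* is a sequence $(x_k,y_k)_{k=0}^m$ in $\mathcal T$ with $(x_{k+1},y_k)\in\mathcal T$ for all $k<m$. Its *gain* is

$$G=\sum_{k<m}b(x_{k+1},y_k)-\sum_{k\le m}b(x_k,y_k).$$

A *ladder* is a chain with $(x_k,y_j)\notin\mathcal T$ whenever $k<j$.

**Lemma B.1.** *For every ladder and every $\delta\in(0,1]$,*

$$G\le C\,\omega(\delta)/\delta+32\,\#\{k:D(x_k)\le\delta\}.$$

*Proof.* **Step 1: types.** Consecutive vertical chords $[l(x_i),u(x_i)]$ intersect. So the union of those with $i<k$ is an interval, and it misses $y_k$. Give $y_k$ type N if it lies above this interval, and type S if it lies below.

Likewise, the horizontal chords at the heights $y_j$, $j>k$, form an interval. It contains all later $x_j$ and misses $x_k$. Give $x_k$ type W if it lies to the left, and type E if it lies to the right. The types of $y_0$ and $x_m$ are arbitrary. The coordinates of any one type form a monotone sequence.

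List the points $z_{2k}=(x_k,y_k)$ and $z_{2k+1}=(x_{k+1},y_k)$, so that $G=\sum_j(-1)^{j+1}b(z_j)$. Label each point NW, NE, SE or SW by the types of its coordinates. The types of $x_0,y_0,x_1,y_1,\dots$ describe a walk on the four-cycle W–N–E–S–W. Its $j$th step uses the edge that labels $z_j$, in a direction determined by the parity of $j$.

**Step 2: blocks.** Consider a run of consecutive points in which some label is absent. The walk then stays in a tree, so successive uses of an edge have opposite directions. The points with a given label thus enter $G$ with alternating signs. Both of their coordinates are monotone in $[-1,1]$, so by pairing consecutive terms they contribute at most $4+1$. The whole run contributes at most $15$.

Cut $z_0,z_1,\dots$ into blocks, ending a block as soon as it contains all four labels. Only the last block can be incomplete, and each block contributes at most $16$. Keep the first, third, fifth, … complete blocks, and number them $1,\dots,R$. Then $G\le32R+16$.

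Let $(x,y)$ lie in one kept block and $(x',y')$ in a later one. At least four points separate them, so the index of $x$ is smaller than the indices of $x'$ and $y'$. By Step 1,

$$\begin{aligned}&x\text{ of type W}\Rightarrow x<x', &&y'\text{ of type N}\Rightarrow u(x)<y'\le u(x'),\\ &x\text{ of type E}\Rightarrow x>x', &&y'\text{ of type S}\Rightarrow l(x)>y'\ge l(x').\end{aligned}\tag{2}$$

**Step 3: the blocks advance by at least $D$.** In block $s$, let $w_s,w'_s,e_s,e'_s$ be abscissae of points labelled NW, SW, NE, SE, respectively.

Let $2\le s\le R-1$ and $w\in\{w_s,w_s'\}$. By (2), $w_1<w<w_R$ and $u(w)<u(w_R)$, so concavity gives $w\in J_{NW}$. Comparison with $w'_R$ gives $w\in J_{SW}$. In the same way, $e_s,e_s'\in J_{NE}\cap J_{SE}$.

Now let $5\le s\le R-4$. By (2), $u(e_{s-1})<u(w_s)<u(e_{s+1})$. So $u(x')=u(w_s)$ for some $x'\in(e_{s+1},e_{s-1})\subset(e'_{s+2},e'_{s-2})$. Since $l$ increases on $J_{SE}$, (2) gives

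$$l(w'_{s+3})<l(e'_{s+2})<l(x')<l(e'_{s-2})<l(w'_{s-3}).$$

Hence $w_s\in\mathcal D$ and $h(w_s)\in(w'_{s-3},w'_{s+3})\subset(w_{s-4},w_{s+4})$. Therefore

$$D(w_s)<\ell_s:=w_{s+4}-w_{s-4}.$$

**Step 4: counting.** By Assumption 1(ii), there is $\delta_0\in(0,1)$ such that $\tilde D=\min(D,\delta_0)$ is Lipschitz on $[-1,1]$. Also $D\le2\tilde D/\delta_0$. If $D(w_s)>\delta$, it follows that $\delta+D\le C\ell_s$ on $[w_{s-4},w_{s+4}]$. The integral of $1/(\delta+D)$ over this interval is then at least $1/C$.

No point lies in more than nine of these intervals, so there are at most $9C\omega(\delta)/\delta$ such $s$. The $w_s$ are distinct members of $\{x_k\}$, so

$$R\le8+9C\omega(\delta)/\delta+\#\{k:D(x_k)\le\delta\}.$$

Since $\omega(\delta)/\delta\ge2/3$, the lemma follows. ∎

We now prove the proposition.

**Step 1: from chains to ladders.** Let $\pi$ attain $\beta(P)$. We use Theorem 1(a) of Beiglböck et al. (2009): for a Borel cost with values in $[0,\infty]$ on a product of Polish spaces, every optimal plan of finite cost is concentrated on a cyclically monotone Borel set. Apply it to the cost equal to $1-b$ on $\mathcal T$ and $\infty$ elsewhere. We obtain $\Gamma\subseteq\mathcal T$ with $\pi(\Gamma)=1$ such that no cyclic rematching of points of $\Gamma$ that stays in $\mathcal T$ increases the sum of $b$.

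Take a chain whose points $(x_i,y_i)$ lie in $\Gamma$. Put $i_0=0$, let $j_k$ be the largest $j$ with $(x_{i_k},y_j)\in\mathcal T$, and put $i_{k+1}=j_k+1$, until the chain is exhausted. The pairs $(x_{i_k},y_{j_k})$ form a ladder. Cyclical monotonicity gives

$$\sum_{i=i_k}^{j_k-1}b(x_{i+1},y_i)-\sum_{i=i_k}^{j_k}b(x_i,y_i)\le-b(x_{i_k},y_{j_k}).$$

So the gain of the chain is at most the gain of this ladder. The bound of Lemma B.1 therefore holds for every chain in $\Gamma$.

**Step 2: bounded potentials.** Let $\tilde b(x,y)=b(x,y)+32\cdot\mathbf 1\{D(x)\le\delta\}$. For $y$ in the projection of $\mathcal T$, define

$$\psi(y)=\sup\sum_{i=1}^m\big[b(x_i,y_{i-1})-\tilde b(x_i,y_i)\big].$$

The supremum runs over $m\ge0$ and sequences with $y_m=y$ such that $(x_i,y_i)\in\Gamma$ and $(x_i,y_{i-1})\in\mathcal T$ for $1\le i\le m$. The starting value $y_0$ is free, and $m=0$ contributes $0$. By Step 1, $0\le\psi\le C\omega(\delta)/\delta$. Put

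$$f(x)=\sup_{y:(x,y)\in\mathcal T}[b(x,y)+\psi(y)],\qquad g(y)=\sup_{x:(x,y)\in\mathcal T}[b(x,y)-f(x)].$$

Both functions are bounded in absolute value by $C\omega(\delta)/\delta$. Moreover $f+g\ge b$ on $\mathcal T$, and $g\le-\psi$. For $(x,y)\in\Gamma$, appending $(x,y)$ to a sequence shows that $\psi(y)\ge f(x)-\tilde b(x,y)$. Hence $f+g\le\tilde b$ on $\Gamma$.

**Step 3: bounded variation.** Each $x_0\in[x_-,x_+]$ has a relative neighborhood whose vertical chords share an ordinate. If the chord at $x_0$ has positive length, its midpoint works by continuity of $l$ and $u$. Otherwise $x_0$ is an endpoint, and Assumption 1(i) supplies a horizontal segment.

By compactness, $[x_-,x_+]$ is a finite union of closed intervals on each of which $l$ and $u$ are monotone and $l\le y^*\le u$ for some $y^*$. This decomposition depends only on $\mathcal T$.

On such an interval, $f=\max(f^+,f^-)$, where $f^+$ and $f^-$ are the suprema over $[y^*,u(x)]$ and $[l(x),y^*]$. If $u$ is nondecreasing, so is $f^+(x)+x$. If $u$ is nonincreasing, so is $f^+(x)-x$. Hence $V(f^+)\le2\|f^+\|_\infty+4$, and similarly for $f^-$. Summing gives $V(f)\le C\omega(\delta)/\delta$. The same argument with the axes exchanged bounds $V(g)$.

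In particular $f$ and $g$ are Borel. Integrating $f+g\le\tilde b$ against $\pi$ completes the proof. ∎

### B.3. Proof of Theorem 3.2

By Massart (1990), each empirical distribution function is within $z/\sqrt n$ of the true one, except with probability at most $2e^{-2z^2}$. When both are, $P$ is feasible in the definition of $\hat\beta_{n,z}$, as is every law in $\mathcal P$ with its marginals. Thus $\hat\beta_{n,z}\ge\beta(P)$.

For probability measures $\mu,\nu$ on an interval,

$$\Big|\int f\,d(\mu-\nu)\Big|\le V(f)\,\|F_\mu-F_\nu\|_\infty .$$

This holds for monotone $f$ by integrating over level sets, and in general by the Jordan decomposition. Take $f,g$ from Proposition 3.1 with $\delta=n^{-1/2}$. Every feasible $Q$ satisfies

$$\mathbb E_Qb\le\mathbb E_Q[f+g]\le\mathbb E_P[f+g]+\frac{2z}{\sqrt n}\big(V(f)+V(g)\big),$$

which gives the upper bound. Finally, the set $\{D\le\delta\}$ has Lebesgue measure at most $2\omega(\delta)$. ∎

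### B.4. Proof of Theorem 3.3

If $h$ has no fixed point, then $D$ is bounded away from zero by Assumption 1(ii), and $\omega(\epsilon)\asymp\epsilon$. Both upper bounds therefore follow from Theorem 3.2. The impossibility in (ii) follows from Theorem 3.1.

For the lower bounds put $\epsilon=n^{-1/2}$. By Le Cam's two-point argument, it suffices to find two laws in $\mathcal P_{M_0}$ whose values differ by at least $c\,\omega(\epsilon)$ and whose data laws are within $1/2$ in total variation.

**Step 1: a gap of order $\epsilon$.** The cost is not constant on $\operatorname{int}\mathcal T$. Choose axis-parallel squares $B_0,B_1\subset\mathcal T$ with $\min_{B_1}b>\max_{B_0}b$. Let $P^t$ mix their uniform laws with weights $1-t$ and $t$.

Any law with the marginals of $P^t$ gives mass at least $1-2t$ to $B_0$ and at least $2t-1$ to $B_1$. So $\beta(P^{1-t_0})>\beta(P^{t_0})$ for some small $t_0>0$. Divide $[t_0,1-t_0]$ into $\lceil C\sqrt n\rceil$ equal steps. Along one step $[t,t']$, the value rises by at least $c\epsilon$. Since $\chi^2(P^{t'}\|P^t)=(t'-t)^2/(t(1-t))$, the data laws are within $1/2$ if $C$ is large. This settles the case without fixed points.

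**Step 2: coordinates near the fixed points.** Otherwise, let $s_-\le s_+$ be the least and greatest fixed points, which exist by Assumption 1(ii). Choose $\eta>0$ with

$$K=[s_--2\eta,\ s_++2\eta]\subset\mathcal D\cap J_{SW}.$$

For $s\in K$, call $\mathsf W(s)=s$ and $\mathsf E(s)$ the abscissae of *level* $s$. Call $\mathsf N(s)=u(s)$ and $\mathsf S(s)=l(h(s))$ the ordinates of level $s$. These maps are bi-Lipschitz. The set $\mathsf W(K)$ lies strictly to the left of $\mathsf E(K)$, and $\mathsf S<l(x_-)\le u(x_-)<\mathsf N$.

The vertical chords at $\mathsf W(s)$ and $\mathsf E(s)$ are $[l(s),u(s)]$ and $[l(h(s)),u(s)]$. Hence, for $s,t\in K$,

$$\begin{aligned}&\text{each of }(\mathsf W(s),\mathsf N(t)),\ (\mathsf E(s),\mathsf N(t)),\ (\mathsf E(s),\mathsf S(t))\text{ is in }\mathcal T\iff t\le s,\\ &(\mathsf W(s),\mathsf S(t))\in\mathcal T\iff h(t)\le s.\end{aligned}\tag{3}$$

By strict supermodularity and compactness, with all four maps evaluated at any $s\in K$,

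$$b(\mathsf E,\mathsf N)+b(\mathsf W,\mathsf S)-b(\mathsf W,\mathsf N)-b(\mathsf E,\mathsf S)\ge c_0>0. \tag{4}$$

Let $\overline h=\max(h,\mathrm{id})$ and $\underline h=\min(h,\mathrm{id})$, so that $D=\overline h-\underline h$ on $K$. Fix $\kappa\in(0,1]$ such that the difference quotients of $h$ on $K$ lie in $[\kappa,1/\kappa]$. The same then holds for $\overline h$ and $\underline h$. For $s\le s'$ in $K$,

$$\underline h(s')\le\overline h(s)+2\epsilon/\kappa\quad\Longrightarrow\quad\int_s^{s'}\frac{dx}{\epsilon+D(x)}\le\frac2{\kappa^2}. \tag{5}$$

Indeed, for $x\in[s,s']$,

$$D(x)\ge\overline h(s)+\kappa(x-s)-\underline h(s')+\kappa(s'-x)\ge\kappa(s'-s)-2\epsilon/\kappa,$$

so $s'-s\le2(\epsilon+D(x))/\kappa^2$.

Choose $\eta'\in(0,\eta/2)$ so small that

$$\overline h(s_--\eta)<\underline h(s_--\eta'),\qquad \overline h(s_++2\eta')<\underline h(s_++\eta).$$

Put $K'=[s_--\eta',s_++\eta']$. Outside $K'$ the function $D$ is bounded away from zero, so

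$$\int_{K'}\frac{\epsilon\,dx}{\epsilon+D(x)}\ge\omega(\epsilon)-C\epsilon. \tag{6}$$

**Step 3: cells.** Assume $\epsilon\le\eta'$. Start at $s_1=\min K'$, and define $s_{j+1}$ by $\underline h(s_{j+1})=\overline h(s_j)+2\epsilon/\kappa$ for as long as a solution exists in $K'$. Each step has length at least $2\epsilon$, so the process stops at some $s_R$. Applying (5) to each step and to $[s_R,\max K']$, and then using (6), gives

$$\epsilon R\ge\tfrac{\kappa^2}2\big(\omega(\epsilon)-C\epsilon\big). \tag{7}$$

Define the cells

$$A_0=[s_--2\eta,s_--\eta],\qquad A_j=[s_j,s_j+\epsilon]\ \ (1\le j\le R),\qquad A_{R+1}=[s_++\eta,s_++2\eta].$$

By construction, $\max_{A_i}\overline h<\min_{A_j}\underline h$ whenever $i<j$. So the cells are disjoint and $\epsilon R\le2$. By (3), an abscissa with level in $A_j$ and an ordinate with level in $A_i$, $i\ne j$, form a point of $\mathcal T$ exactly when $i<j$.

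**Step 4: the two laws.** Let $U_j$ be independent and uniform on $A_j$. Put $(\xi_j,\zeta_j)=(\mathsf W(U_j),\mathsf N(U_j))$ for even $j$, and $(\xi_j,\zeta_j)=(\mathsf E(U_j),\mathsf S(U_j))$ for odd $j$. Let $p_j=\epsilon/8$ for $1\le j\le R$, and let $p_0=p_{R+1}\ge3/8$ carry the remaining mass. Define

$$P=\sum_{j=0}^{R+1}p_j\operatorname{Law}(\xi_j,\zeta_j),\qquad Q=P+\frac\epsilon8\sum_{j=0}^R\big[\operatorname{Law}(\xi_{j+1},\zeta_j)-\operatorname{Law}(\xi_j,\zeta_j)\big].$$

Both belong to $\mathcal P$. Their level densities are at most $\max(1/8,1/\eta)$, so both belong to $\mathcal P_{M_0}$ for a fixed $M_0$.

Under any law in $\mathcal P$ with the marginals of $P$, the cell index of $Y$ is at most that of $X$, so the two coincide. Within a cell, (3) makes the level of $Y$ at most that of $X$, so the levels coincide too. Hence $\beta(P)=\mathbb E_Pb$.

Consider the terms $b(\xi_{j+1},\zeta_j)-b(\xi_j,\zeta_j)$. By (4), for even $j<R$ the terms $j$ and $j+1$ sum to at least $c_0-C(U_{j+2}-U_j)$. The errors telescope, and at most one term is unpaired. By (7),

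$$\beta(Q)-\beta(P)\ge\frac\epsilon8\Big(\frac{c_0R}2-C\Big)\ge c\,\omega(\epsilon)-C\epsilon .$$

Finally, $Q_Y=P_Y$ and $Q_X-P_X=\frac\epsilon8[\operatorname{Law}(\xi_{R+1})-\operatorname{Law}(\xi_0)]$. Thus $\chi^2(Q_X\|P_X)\le\epsilon^2/12$, and the data laws are within $\frac12(e^{1/12}-1)^{1/2}<\frac12$ in total variation.

For each $n$, use this pair or the pair from Step 1, whichever has the larger gap. That gap is at least $c\,\omega(\epsilon)$. ∎

## C. Bias characterization

### C.1. Proof of Theorem 4.1

Keep the notation of Step 2 of Appendix B.4, in which (5) and (6) hold for every $\epsilon>0$. Now $\underline h=\mathrm{id}$ and $\overline h=h$. Both $K'$ and $h(K')$ lie in $K''=[s_--\eta,s_++\eta]$.

Choose $\varrho\in C^\infty(\mathbb R)$ that is positive on $\operatorname{int}K$, vanishes elsewhere, and has integral $1/3$. Choose $\Psi\in C_c^\infty(\operatorname{int}K)$ with $0\le\Psi\le1$ and $\Psi=1$ on $K''$.

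**Step 1: the base law.** Let $P^0$ put mass $\varrho(s)\,ds$ on each of the curves $(\mathsf W,\mathsf N)(s)$, $(\mathsf E,\mathsf N)(s)$ and $(\mathsf E,\mathsf S)(s)$. Its marginals have $C^\infty$ densities.

Consider any law in $\mathcal P$ with these marginals. By (3) and $h\ge\mathrm{id}$, the level of $Y$ is at most that of $X$, so the levels coincide. The pair $(\mathsf W,\mathsf S)(s)$ is feasible only when $h(s)=s$, which has probability zero. The masses on $(\mathsf W,\mathsf N)$ and $(\mathsf E,\mathsf S)$ are then fixed by the marginals on $\mathsf W(K)$ and $\mathsf S(K)$, and the rest lies on $(\mathsf E,\mathsf N)$. So the law is $P^0$, and $\beta(P^0)=\mathbb E_{P^0}b$.

**Step 2: the perturbation.** For a small constant $c_1\in(0,\kappa^2/2]$, put

$$\phi(t)=\frac{c_1\epsilon}{\epsilon+D(t)}\mathbf 1_{K'}(t),\qquad \mu=(\varrho-\epsilon\Psi')\,ds-h_\#(\phi\,dt),\qquad \nu=(\varrho-\phi)\,dt .$$

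The push-forward $h_\#(\phi\,dt)$ is supported in $K''$ and has density at most $c_1/\kappa$. So $\mu$ and $\nu$ are nonnegative once $c_1$ and $\epsilon_0$ are small, and they have equal mass. Their distribution functions satisfy

$$F_\nu(s)-F_\mu(s)=\epsilon\Psi(s)-\int_{\{t\in K':\,t\le s<h(t)\}}\phi(t)\,dt .$$

The domain of integration is empty unless $s\in K''$. When nonempty, it is an interval whose endpoints $t_1\le t_2$ satisfy $t_2\le h(t_1)$. By (5), the integral is at most $2c_1\epsilon/\kappa^2\le\epsilon$. Hence $0\le F_\nu-F_\mu\le\epsilon\Psi$.

The quantile coupling $\pi(ds,dt)$ of $\mu$ and $\nu$ therefore has $t\le s$ and $\int(s-t)\,d\pi\le2\epsilon$. Let $P^\epsilon$ be the sum of four measures:

- $\pi(ds,dt)$ placed at $(\mathsf W(s),\mathsf N(t))$;
- $(\varrho+\phi)\,dt$ placed at $(\mathsf E(t),\mathsf N(t))$;
- $(\varrho-\phi)\,dt$ placed at $(\mathsf E(t),\mathsf S(t))$;
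- $\phi\,dt$ placed at $(\mathsf W(h(t)),\mathsf S(t))$.

By (3), $P^\epsilon\in\mathcal P$. The terms in $\phi$ cancel from both marginals. The only change from the marginals of $P^0$ is that the density of $X$ on $K$ becomes $\varrho-\epsilon\Psi'$. This proves (i), with $\varsigma=-\Psi'/\varrho$ extended by zero.

**Step 3: the value.** Use (4), the Lipschitz property of $b$, the bound $\phi D\le c_1\epsilon$, and (6):

$$\mathbb E_{P^\epsilon}b-\mathbb E_{P^0}b\ \ge\ c_0\int\phi-C\int\phi D-C\int(s-t)\,d\pi\ \ge\ c\,\omega(\epsilon)-C\epsilon .$$

Near $s_-$ we have $D(x)\le C|x-s_-|$, so $\omega(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. Shrinking $\epsilon_0$ gives the lower bound in (ii). The upper bound follows from Proposition 3.1 at $P^0$ with $\delta=\epsilon$, as in Appendix B.3, because the marginal distribution functions differ by at most $\epsilon$.

**Step 4: contiguity.** For small $\epsilon$, $\chi^2(P^0_X\|P^\epsilon_X)\le C\epsilon^2$. With $\epsilon=n^{-1/2}$, the Cauchy–Schwarz inequality gives $\Pr_{P^0}(A)^2\le e^{C}\Pr_{P^\epsilon}(A)$ for every event $A$. Taking $A=\{\hat\beta_n<\beta(P^\epsilon)-v_n\}$ proves (iii). ∎

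### C.2. Proof of Lemma 4.1

Let $\Phi_\pm(\vartheta)=\vartheta\pm\tau q(\cos2\vartheta)$ and $H=\Phi_+^{-1}\circ\Phi_-$. For small $\tau$ these are increasing diffeomorphisms, $C^1$-close to the identity, that commute with translation by $\pi$. Also $\Phi_-(-\vartheta)=-\Phi_+(\vartheta)$.

A vertical chord sends the parameter $\vartheta$ to $-\vartheta$. A horizontal chord sends it to $\Phi_-^{-1}(\pi-\Phi_-(\vartheta))=\pi-H(\vartheta)$. The three chords defining $h$ therefore send $\vartheta\in(0,\pi)$ to $2\pi-H^2(\vartheta)$, where $H^2=H\circ H$. Thus

$$h(\cos\vartheta)=\cos H^2(\vartheta)\qquad\text{for }\cos\vartheta\in\mathcal D. \tag{8}$$

The last chord ends on the lower boundary, so $H^2(\vartheta)\in(0,\pi)$ modulo $2\pi$. For small $\tau$ no reduction is needed.

The identity $\Phi_+(\vartheta)-\Phi_+(H(\vartheta))=2\tau q(\cos2\vartheta)$ and the mean value theorem show that $\vartheta-H(\vartheta)$ equals $q(\cos2\vartheta)$ times a factor lying between two positive constants. The same then holds for $\vartheta-H^2(\vartheta)$.

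For small $\tau$ we have $\mathcal D\subseteq(-1,\frac12)$. The square with vertices $(\pm2^{-1/2},\pm2^{-1/2})$ is a proper rectangle, so $x_0=-2^{-1/2}\in\mathcal D$. On $[\pi/3,\pi]$, the function $q(\cos2\vartheta)$ vanishes only at $3\pi/4$, and the cosine is strictly decreasing on $[0,\pi]$. By (8), $x_0$ is the only fixed point, Assumption 1(ii) holds, and $h(x)-x$ has the sign of $q(2x^2-1)$. Assumption 1(i) holds because the boundary is smooth.

Near $x_0$ we have $D(x)\asymp|q(2x^2-1)|$, and elsewhere $D$ is bounded away from zero. The substitution $z=2x^2-1$ gives the formula for $\omega$. ∎

The ellipses of Example 2.3 correspond to $q\equiv1$. The maps $\Phi_\pm$ are then translations, so (8) holds for all $|\tau|<\pi/2$, with $H^2(\vartheta)=\vartheta-4\tau$. For $\tau\ne0$ the angles $\vartheta$ and $H^2(\vartheta)$ lie in $(0,\pi)$ modulo $2\pi$ and are a fixed positive distance apart. Hence $D$ is bounded away from zero.

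### C.3. Proof of Corollary 2

Choose a decreasing sequence $a_n\to0$ in $(0,1)$ with $a_n/(\rho_n+v_n)\to\infty$. Let $\chi_k:\mathbb R\to[0,1]$ be smooth and vanish exactly on $[-a_k,a_k]$. Put $q=\sum_kc_k\chi_k$, where $0<c_k\le2^{-k}$ decrease fast enough for the series to converge in $C^\infty[-1,1]$.

Then $q\ge0$ vanishes only at zero, and $q\le2^{-n}\le n^{-1/2}$ on $[-a_n,a_n]$. By Lemma 4.1, the body $\mathcal T_q$ satisfies the conditions of Theorem 4.1, and $\omega(n^{-1/2})\ge c\,a_n$. Theorem 4.1(iii) gives the claim with $P=P^0$. ∎
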